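# The Cost of Safety under Log-Concave Chance Constraints with an Application to Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal value of a convex chance constrained problem with log-concave noise is a convex function of $\log p$, where $p$ is the safety level. We ask what else is true of this function. Suppose that a continuous log-concave random field on a compact set has to stay below a freely chosen threshold function with linear cost. We prove that the optimal value is continuously differentiable in $p$, is first concave and then convex, and agrees on its convex part with the quantile function of a single log-concave random variable. In particular, it is concave in $\log(1/(1-p))$. If the thresholds are confined to the range of a linear control operator containing a positive function, these properties hold for all log-concave fields exactly when the cost has a unique representing measure. We deduce a reverse form of Prékopa's inequality and, under the uniqueness condition, a sharp stability estimate. The results are applied to Robin boundary control without control constraints, with state constraints on the boundary or on a thin set.

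**Keywords** Chance constraints · Log-concave distributions · Optimal value function · PDE constrained optimization

**Mathematics Subject Classification** 90C15 · 90C31 · 49J20 · 52A40

## 1 Introduction

Whoever imposes a chance constraint has to choose a safety level $p$ and would like to know what a higher level costs. The optimal value $\phi(p)$ is usually traced numerically [15], which becomes harder as $p$ approaches one. The same function governs stability. Farshbaf-Shaker, Henrion and Hömberg [8] carried the convexity and stability theory of chance constraints over to Banach spaces, and their stability proof converts a perturbation of the distribution into a perturbation of $p$. Later work on such PDE constrained problems has addressed optimality conditions and computation, see e.g. [9, 12, 21].

Little is known about the shape of $\phi$. For convex problems with log-concave noise, Prékopa's theorem [18] makes $\phi$ a convex function of $\log p$. This allows kinks and gives no upper bound for the cost of a higher level. The stability estimates in [8, 11, 19] are local and involve problem-dependent constants. The recent scaling laws in [1, 5] cover broad classes of finite-dimensional problems, but they are asymptotic as $p\to1$ and require regular tail behaviour.

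The boundary control problem of [8] suggests a sharper question. Its control is infinite-dimensional, and on suitable sets $C$ it can adjust each of the infinitely many state inequalities separately. For a linear cost one then arrives at

$$\phi_\pi(p):=\inf_{w\in M_p}\int_C w\,d\pi,\qquad M_p:=\{w\text{ continuous}\mid \mathbb P(Z(x)\le w(x)\ \ \forall x\in C)\ge p\}, \tag{1}$$

where $Z$ is a log-concave random field and $\pi\ge0$ is a measure. For finite $C$, this is the basic subproblem of dual methods for chance constraints [4]. If $C$ is a single point, $\phi_\pi$ is a multiple of a quantile function, and log-concavity of the density is equivalent to concavity of $1/\phi_\pi'$ [2]. *How much of this scalar structure survives for a joint constraint whose thresholds are chosen optimally?*

One might expect very little, because the risk of violating a joint constraint is in general not log-concave, even along a line (Remark 1). We show that optimizing the thresholds restores most of the structure. Unless $\phi_\pi$ is constant, the function $1/\phi_\pi'$ exists, is unimodal, and is concave to the right of its mode. To the left of the mode, concavity can fail. It follows that each further tenfold reduction of the risk costs at most as much as the previous one. For instance,

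$$\phi_\pi(1-10^{-k})\le\phi_\pi(0.99)+(k-2)\big(\phi_\pi(0.99)-\phi_\pi(0.9)\big)\qquad(k\ge2),$$

whatever the number of inequalities and the dimension of the noise. To our knowledge, these statements are new even for finite $C$.

Some ingredients have relatives in geometry. The optimality condition of (1) is a weighted Minkowski problem, cf. [14]. We use the signs of the off-diagonal entries of a Hessian, as in the Perron–Frobenius approach to mixed volumes [20]. The conclusion resembles the concavity of the isoperimetric profile of a log-concave measure (see [17]), which concerns a different variational problem.

Section 2 contains the main theorem and a reverse Prékopa inequality. Section 3 characterizes the linear control problems to which the theorem extends, and derives a stability estimate and a differentiability result for convex costs. Section 4 returns to the PDE of [8]. Three technical lemmas are proved in the Appendix.

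## 2 Concavity Properties of Optimal Value Functions

Let $C$ be a nonempty compact metric space and $\mathcal C$ the space of continuous functions on $C$ with the maximum norm. Inequalities between functions or vectors are meant pointwise, and $\Phi$ denotes the standard normal distribution function.

A law on $\mathbb R^m$ is *log-concave* if it has a log-concave density on some affine subspace, possibly a point. A random element $Z$ of a separable Banach space is log-concave if all its finite-dimensional continuous linear images are. We use two classical facts [3, 18]. First, $\|Z\|$ then has finite moments. Second, integrating a jointly log-concave function of $(v,y)$ against a log-concave law in $y$ gives a log-concave function of $v$ (Prékopa's theorem).

For a log-concave $Z$ in $\mathcal C$, passing to the limit along a countable dense subset of $C$ shows that $w\mapsto\mathbb P(Z\le w)$ is log-concave. Hence the sets $M_p$ are convex. The values in (1) are finite for $p\in(0,1)$. Indeed, if $\mathbb P(\|Z\|\le R)>\max\{p,1-p\}$, then $M_p$ contains the constant $R$ and all its elements are at least $-R$.

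**Definition 1** The class $\mathcal Q$ consists of the constant functions on $(0,1)$ and of those $\phi\in C^1(0,1)$ with $\phi'>0$ for which $I:=1/\phi'$ has the following properties:

- (Q1) $I(p)/p$ is nonincreasing.
- (Q2) There is some $p^*\in[0,1]$ such that $I$ is nondecreasing on $(0,p^*)$, and nonincreasing and concave on $(p^*,1)$.

Property (Q1) is the known convexity in $\log p$. By (Q2), $\phi$ is concave up to $p^*$ and convex afterwards.

**Proposition 1** *Let $\phi\in\mathcal Q$. Then*

$$\frac pq\,\phi'(p)\le\phi'(q)\le\frac{1-p}{1-q}\,\phi'(p)\qquad(0<p<q<1). \tag{2}$$

*In particular, $\phi'$ is locally Lipschitz and $t\mapsto\phi(1-e^{-t})$ is concave on $(0,\infty)$. If $\phi$ is not constant and $p^*<1$, then $\phi$ agrees on $(p^*,1)$ with the quantile function of a log-concave density on $\mathbb R$.*

*Proof* We may assume that $\phi$ is not constant. The first inequality is (Q1). The second says that $I(p)/(1-p)$ is nondecreasing, which is clear on $(0,p^*)$. For $p^*<p<q<r<1$, concavity and positivity give $I(q)\ge\frac{r-q}{r-p}I(p)$, and we let $r\to1$. Continuity of $I$ joins the two intervals. The derivative of $\phi(1-e^{-t})$ is $(1-p)\phi'(p)$ with $p=1-e^{-t}$, so it is nonincreasing.

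For the last claim, $\bar I(p):=I(\max\{p,p^*\})$ is positive and concave on $(0,1)$. Let $Q$ be the primitive of $1/\bar I$ that agrees with $\phi$ on $(p^*,1)$. It is the quantile function of the density $\rho=\bar I\circ Q^{-1}$ on $Q((0,1))$. The right derivative of $\log\rho$ is $\bar I'_+\circ Q^{-1}$, which is nonincreasing. □

The core of the argument is the following smooth, finite-dimensional case.

**Proposition 2** *Let $c\in(0,\infty)^m$ and let $F:\mathbb R^m\to(0,1)$ be a distribution function of class $C^\infty$. Assume that*

1. *the Hessian of $\log F$ is negative definite everywhere;*
2. *$\partial_i\partial_jF>0$ for $i\ne j$;*
3. *every $F_j:=\partial_jF$ is positive and log-concave.*

*Then $\phi(p):=\min\{c\cdot v\mid F(v)\ge p\}$ is a nonconstant element of $\mathcal Q$.*

*Proof* The feasible set is nonempty, closed and bounded below in every coordinate. Hence a minimizer exists, and the constraint is active there. By 1. and 3., the minimizer is unique and is characterized by

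$$\nabla F(v)=Ic,\qquad F(v)=p \tag{3}$$

for some $I>0$. Put $A:=D^2F(v)$. Then 1. reads

$$\zeta^TA\zeta<\frac{I^2}{p}(c\cdot\zeta)^2\qquad(\zeta\ne0). \tag{4}$$

In particular, $A$ is negative definite on $c^\perp$. Thus $A\zeta=\iota c$ and $c\cdot\zeta=0$ force $\zeta=0$ and $\iota=0$, so the Jacobian of (3) with respect to $(v,I)$ is invertible. Therefore $v$ and $I$ are smooth functions of $p$. With $\tau:=v'(p)$, differentiation of (3) gives

$$A\tau=I'c,\qquad c\cdot\tau=1/I. \tag{5}$$

Hence $\phi'=1/I$ and $\tau^TA\tau=I'/I$. Now (4) yields $I'/I<1/p$, which is (Q1).

Next we claim that

$$I'(p)\le0\quad\Longrightarrow\quad\tau_j>0\ \text{ for all }j. \tag{6}$$

By (5), the decomposition $\mathbb R^m=c^\perp\oplus\mathbb R\tau$ is orthogonal for the bilinear form $A$. If $I'\le0$, it follows that $A$ is negative semidefinite. Split $\tau=\tau^+-\tau^-$ into positive and negative parts. Then

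$$0\ge I'\,c\cdot\tau^-=(\tau^-)^TA\tau^+-(\tau^-)^TA\tau^-\ge(\tau^-)^TA\tau^+ .$$

The vectors $\tau^\pm$ have disjoint supports, and $\tau^+\ne0$ because $c\cdot\tau>0$. So 2. forces $\tau^-=0$. If some $\tau_j$ were zero, 2. would give $(A\tau)_j>0$, contradicting $(A\tau)_j=I'c_j\le0$. This proves (6).

We now differentiate the first equation in (5) and multiply by $\tau$. Since $\tau^TAv''=I'\,c\cdot v''=I'(1/I)'$, we obtain

$$\frac{I''}{I}=\sum_j\tau_j\,D^2F_j(v)[\tau,\tau]-\Big(\frac{I'}{I}\Big)^2 .$$

By (3) and (5), all $F_j$ have the same logarithmic derivative $I'/I$ in the direction $\tau$. Thus

$$D^2F_j[\tau,\tau]=F_j\,D^2(\log F_j)[\tau,\tau]+F_j\,(I'/I)^2 .$$

As $\sum_j\tau_jF_j=1$, the squared terms cancel and

$$\frac{I''}{I}=\sum_j\tau_j\,F_j(v)\,D^2(\log F_j)(v)[\tau,\tau]. \tag{7}$$

By 3., we have $I''\le0$ wherever all $\tau_j$ are positive. In view of (6) and the continuity of $\tau$, this holds in a neighbourhood of every point of the relatively closed set $T:=\{p\in(0,1)\mid I'(p)\le0\}$. So $T$ contains a right neighbourhood of each of its points. Being closed, it contains $[p,1)$ whenever it contains $p$. Now (Q2) holds with $p^*:=\inf T$, or with $p^*:=1$ if $T$ is empty. □

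**Theorem 1** *Let $Z$ be a log-concave random element of $\mathcal C$ and $\pi$ a finite nonnegative Borel measure on $C$. Then $\phi_\pi\in\mathcal Q$. If $Z$ is Gaussian and $\phi_\pi$ is not constant, then $p^*\le1/2$.*

*Proof* For $n\ge2$, choose points $x_1,\dots,x_m\in C$ and a continuous partition of unity $\chi_1,\dots,\chi_m$ such that $\chi_j$ vanishes outside the ball of radius $1/n$ around $x_j$. Put

$$c_j:=\int_C\chi_j\,d\pi+\frac1{nm},\qquad X:=(Z(x_j))_{j\le m}.$$

Lemma 1 in the Appendix provides a function $F_n$ as in Proposition 2 with

$$\mathbb P\big(X\le v-\tfrac1n\mathbf 1\big)-\tfrac1n\le F_n(v)\le\mathbb P\big(X\le v+\tfrac1n\mathbf 1\big)+\tfrac1n\qquad(v\in\mathbb R^m). \tag{8}$$

Let $\phi_n\in\mathcal Q$ be the associated value function. By Lemma 2, it suffices to show that

$$\phi_\pi(p-\eta)\le\liminf_n\phi_n(p)\le\limsup_n\phi_n(p)\le\phi_\pi(p+\eta) \tag{9}$$

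whenever $0<\eta<\min\{p,1-p\}$.

Let $w\in M_{p+\eta}$ and $v_j:=w(x_j)+1/n$. By (8), $F_n(v)\ge p$ for large $n$. Uniform continuity of $w$ gives $c\cdot v\to\int w\,d\pi$. This proves the last inequality in (9).

For the first one, fix $\delta>0$ and choose $R$ with $\mathbb P(\|Z\|\le R)>1-p/2$. Let $n$ be so large that $1/n\le\eta/2$ and

$$\mathbb P\big(|Z(x)-Z(x')|\le\delta\ \text{ whenever }\operatorname{dist}(x,x')\le1/n\big)\ge1-\eta/2 .$$

Let $v$ be the minimizer for $\phi_n(p)$. By (8), the event $\{X\le v+\frac1n\mathbf 1\}$ has probability at least $p-\eta/2>p/2$. It therefore meets $\{\|Z\|\le R\}$, so $v_j\ge-R-1$ for all $j$. Moreover, with probability at least $p-\eta$,

$$Z\le\sum_j\chi_j\,(Z(x_j)+\delta)\le\sum_jv_j\chi_j+\delta+\tfrac1n .$$

The function on the right thus belongs to $M_{p-\eta}$. Integrating it gives

$$\phi_\pi(p-\eta)\le\phi_n(p)+\tfrac{R+1}{n}+\big(\delta+\tfrac1n\big)\pi(C).$$

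Letting $n\to\infty$ and then $\delta\to0$ completes the proof of (9).

If $Z$ is Gaussian, Ehrhard's inequality [7] gives $\lambda M_{\Phi(a)}+(1-\lambda)M_{\Phi(b)}\subseteq M_{\Phi(\lambda a+(1-\lambda)b)}$ for $\lambda\in[0,1]$. So $\phi_\pi\circ\Phi$ is convex, that is, $\phi_\pi'(\Phi(a))\Phi'(a)$ is nondecreasing. Since $\Phi'$ decreases strictly on $[0,\infty)$, the function $I$ decreases strictly on $[1/2,1)$. Hence $p^*\le1/2$. □

Every positive, concave, nonincreasing $I$ already occurs when $C$ is a point, by the construction in Proposition 1. So the description above $p^*$ is complete. The next example shows that concavity of $I$ can fail at any prescribed level $p_0$, with $p_0<p^*$, and that $\phi_\pi$ need not be twice differentiable.

*Example 1* Let $p_0\in(0,1)$ and let $W$ be uniform on $[p_0,1+p_0]$. Then $\log W$ has the log-concave density $e^z$ on an interval. Take $C=\{1,2\}$, $Z=(\log W,-\log W)$ and $\pi=(1,\frac12)$. Problem (1) amounts to choosing an interval $[a-p,a]\subseteq[p_0,1+p_0]$ at the cost $\log a-\frac12\log(a-p)$. The optimal $a$ is the point of $[p_0+p,1+p_0]$ nearest to $2p$. With $p^*=(1+p_0)/2$, this gives

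$$I(p)=\begin{cases}p_0+p,&p\le p_0,\\ 2p,&p_0\le p\le p^*,\\ 2(1+p_0-p),&p\ge p^*.\end{cases}$$

Thus $I$ has a convex kink at $p_0$. On $(p_0,p^*)$, the second optimal threshold equals $-\log p$ and decreases as the safety level rises. This is the behaviour that (6) excludes above $p^*$.

Prékopa's inequality says that a Minkowski average of likely sets is likely. Theorem 1 shows that, conversely, a likely convex set can be split, with the risks averaged geometrically.

**Corollary 1** *Let $\lambda,\varepsilon_1,\varepsilon_2\in(0,1)$ and $\varepsilon:=\varepsilon_1^\lambda\varepsilon_2^{1-\lambda}$. For every log-concave $Z$ in $\mathcal C$,*

$$M_{1-\varepsilon}\subseteq\operatorname{cl}\big(\lambda M_{1-\varepsilon_1}+(1-\lambda)M_{1-\varepsilon_2}\big). \tag{10}$$

*Moreover, if $\mu$ is a log-concave law on $\mathbb R^s$ and $K$ is a compact convex set with $\mu(K)\ge1-\varepsilon$, then there are compact convex sets $K_1,K_2$ with*

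$$\lambda K_1+(1-\lambda)K_2\subseteq K,\qquad\mu(K_i)\ge1-\varepsilon_i\quad(i=1,2).$$

*Proof* The right-hand side of (10) is closed, convex and stable under adding nonnegative functions. If it missed a point of $M_{1-\varepsilon}$, strict separation would give a measure $\pi$, necessarily nonnegative, with

$$\phi_\pi(1-\varepsilon)<\lambda\phi_\pi(1-\varepsilon_1)+(1-\lambda)\phi_\pi(1-\varepsilon_2).$$

This contradicts the concavity of $t\mapsto\phi_\pi(1-e^{-t})$.

For the second claim, let $C$ be the unit sphere and $Z(x)=x\cdot\xi$, where $\xi$ has law $\mu$. The support function $w$ of $K$ belongs to $M_{1-\varepsilon}$. By (10), there are $w_i^n\in M_{1-\varepsilon_i}$ with $\lambda w_1^n+(1-\lambda)w_2^n\le w+1/n$. The compact convex sets $K_i^n:=\{z\mid x\cdot z\le w_i^n(x)\ \forall x\in C\}$ have measure at least $1-\varepsilon_i$, and $\lambda K_1^n+(1-\lambda)K_2^n$ lies within distance $1/n$ of $K$. All $K_i^n$ meet a fixed ball of measure greater than $\max_i\varepsilon_i$, so they are uniformly bounded. Blaschke's selection theorem provides limits $K_1,K_2$. These have the required measure because $\mu$ is upper semicontinuous under Hausdorff convergence. □

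## 3 A Characterization and a Stability Result for Controlled Thresholds

Let $U$ be a Banach space and $S:U\to\mathcal C$ a bounded linear operator whose range contains a strictly positive function. We consider

$$\phi(p):=\inf\{f(u)\mid h(u)\ge p\},\qquad h(u):=\mathbb P\big(Z(x)\le(Su)(x)\ \ \forall x\in C\big). \tag{11}$$

For $f\in U^*$, define the set of *representing measures*

$$\mathcal M(f):=\Big\{\pi\ge0\ \Big|\ f(u)=\int_CSu\,d\pi\ \ \forall u\in U\Big\}.$$

This is the dual feasible set of the deterministic problem $\hat f(w):=\inf\{f(u)\mid Su\ge w\}$. A control $u$ is feasible in (11) if and only if $Su\ge w$ for some $w\in M_p$. Together with Lemma 3, this gives

$$\phi(p)=\inf_{w\in M_p}\hat f(w),\qquad\hat f(w)=\sup_{\pi\in\mathcal M(f)}\int_Cw\,d\pi . \tag{12}$$

In particular, $\phi\equiv-\infty$ if $\mathcal M(f)$ is empty, and $\phi$ is finite otherwise. If $S$ has dense range, then $\mathcal M(f)$ has at most one element.

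**Theorem 2** *Let $f\in U^*$ with $\mathcal M(f)\neq\emptyset$. The following are equivalent:*

1. *$\mathcal M(f)$ has exactly one element.*
2. *$\phi\in\mathcal Q$ for every log-concave $Z$.*
3. *$t\mapsto\phi(1-e^{-t})$ is concave for every log-concave $Z$.*
4. *$\phi$ is differentiable for every log-concave $Z$.*

*Proof* If $\mathcal M(f)=\{\pi\}$, then $\phi=\phi_\pi$ by (12). So 1. implies 2. by Theorem 1, and 2. implies 3. and 4. by Proposition 1.

Now let $\pi_1\ne\pi_2$ belong to $\mathcal M(f)$. Choose $b\in\mathcal C$ with $b\ge0$ and $\int b\,d\pi_1\ne\int b\,d\pi_2$. Fix any $p_0\in(0,1)$. Let $\xi$ be the Gaussian variable with quantile function $q(p)=\Phi^{-1}(p)-\Phi^{-1}(p_0)$, and put $Z:=\xi b$. The set $\{z\in\mathbb R\mid zb\le w\}$ is empty or a closed half-line unbounded to the left. Hence $M_p=\{w\mid w\ge q(p)b\}$, and (12) gives

$$\phi(p)=\sup_{\pi\in\mathcal M(f)}q(p)\int_Cb\,d\pi .$$

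The right derivative at $p_0$ is $q'(p_0)\sup_\pi\int b\,d\pi$. The left derivative is $q'(p_0)\inf_\pi\int b\,d\pi$, which is strictly smaller. So both 3. and 4. fail. □

*Remark 1* Without uniqueness, nothing beyond monotonicity and convexity in $\log p$ can be expected. Take $U=\mathbb R$, $Su\equiv u$, $f(u)=u$ and $Z=a+b\log W$, with $a,b\in\mathcal C$, $b\ge0$ and $W$ uniform on $(0,1)$. Then $\phi(p)=\max_x\,(a(x)+b(x)\log p)$. Already for finite $C$, this is an arbitrary nondecreasing, convex, piecewise affine function of $\log p$. At a kink, the risk $1-h$ fails to be log-concave.

We turn to perturbations of the distribution. Let $\tilde Z$ be any random element of $\mathcal C$, not necessarily log-concave, and define $\tilde h$ and $\tilde\phi$ as in (11). As in [8], we compare the two laws on the constraint sets:

$$\alpha:=\sup_{u\in U}|h(u)-\tilde h(u)|.$$

Let $\phi_0:=\hat f(\mathbb EZ)$ be the optimal value when $Z$ is replaced by its mean. Then $\phi(p)-\phi_0$ is the premium paid for safety. Relative to this premium, the error admits a bound that depends only on $p$ and $\alpha$.

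**Theorem 3** *Let $Z$ be log-concave and let $f\in U^*$ have exactly one representing measure. If $1-1/e<p<1$ and $\alpha<1-p$, then*

$$|\tilde\phi(p)-\phi(p)|\le\frac{\phi(p)-\phi_0}{\log\frac1{1-p}-1}\,\log\frac{1-p}{1-p-\alpha}. \tag{13}$$

*For all such $p$ and $\alpha$, there is a problem for which equality holds.*

*Proof* Comparing feasible sets gives $\phi(p-\alpha)\le\tilde\phi(p)\le\phi(p+\alpha)$. For $0\le r\le\alpha$, (2) and $p>1-p$ imply

$$\phi'(p+r)\le\frac{1-p}{1-p-r}\,\phi'(p),\qquad\phi'(p-r)\le\frac p{p-r}\,\phi'(p)\le\frac{1-p}{1-p-r}\,\phi'(p).$$

Integration over $r$ yields

$$|\tilde\phi(p)-\phi(p)|\le(1-p)\phi'(p)\log\frac{1-p}{1-p-\alpha}.$$

A real log-concave variable $V$ satisfies Grünbaum's inequality $\mathbb P(V\ge\mathbb EV)\ge1/e$, see [16]. Applying it to each $Z(x)$ shows that $w\ge\mathbb EZ$ for all $w\in M_q$ with $q>1-1/e$. So $\phi(q)\ge\phi_0$ for these $q$. By continuity, the concave function $\chi(t):=\phi(1-e^{-t})$ satisfies $\chi(1)\ge\phi_0$. For $t=\log\frac1{1-p}$ we conclude that

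$$(1-p)\phi'(p)=\chi'(t)\le\frac{\chi(t)-\chi(1)}{t-1}\le\frac{\phi(p)-\phi_0}{t-1},$$

which proves (13).

For equality, let $C$ be a point, $U=\mathbb R$, $f(u)=Su=u$ and $Z$ standard exponential. Then $\phi(p)=\log\frac1{1-p}$ and $\phi_0=1$. Obtain the law of $\tilde Z$ by moving the leftmost mass $\alpha$ to a point beyond $\phi(p+\alpha)$. The discrepancy is $\alpha$, and $\tilde\phi(p)=\phi(p+\alpha)$. □

Differentiability carries over to nonlinear costs, although the probability function $h$ itself may be nondifferentiable.

**Theorem 4** *Let $Z$ be log-concave and let $S$ have dense range. Let $U_0\subseteq U$ be convex and $f:U\to\mathbb R$ convex and Gâteaux differentiable. Assume that, for some $p\in(0,1)$, the problem $\min\{f(u)\mid u\in U_0,\ h(u)\ge p\}$ has a solution $u^*$ in the interior of $U_0$. Then its optimal value is differentiable with respect to the level at $p$.*

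*Proof* For $r<0$, let $\psi(r)$ be the optimal value at level $e^r$, and put $r_0:=\log p$. Since $h$ is log-concave, $\psi$ is convex.

For every $r<0$ there are $u\in U$ with $h(u)\ge e^r$. For any such $u$ and small $\theta>0$, the point $u_\theta:=u^*+\theta(u-u^*)$ lies in $U_0$ and satisfies $\log h(u_\theta)\ge r_0+\theta(r-r_0)$. Taking $r>r_0$ shows that $\psi<\infty$ near $r_0$. As $\psi(r_0)$ is finite, $\psi$ has a subgradient at $r_0$. Any such subgradient $\lambda$ satisfies

$$f(u_\theta)\ge f(u^*)+\lambda\theta(r-r_0).$$

With $\ell:=f'(u^*)$, letting $\theta\to0$ gives $\ell(u)\ge\ell(u^*)+\lambda(r-r_0)$.

Let $\psi_\ell(r)$ be the value of (11) for the cost $\ell$ at level $e^r$. We have shown that $\psi_\ell(r)\ge\ell(u^*)+\lambda(r-r_0)$, and equality holds at $r_0$ because $u^*$ is feasible. In particular $\mathcal M(\ell)$ is nonempty, and by density it has exactly one element. By Theorem 2, $\psi_\ell$ is differentiable, so $\lambda=\psi_\ell'(r_0)$. Thus $\psi$ has only one subgradient at $r_0$. □

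## 4 Example from Elliptic Boundary Control

### 4.1 The Control Problem

We use the state equation of [8]:

$$Ly:=-\nabla\cdot(\kappa\nabla y)=r\ \text{ in }D,\qquad\kappa\,\partial_ny+\gamma y=u\ \text{ on }\partial D .$$

Here $D\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded $C^{1,1}$ domain, $\kappa\ge\kappa_0>0$ is Lipschitz and $\gamma>0$ is constant. The solution operator

$$Y:L^2(D)\times H^{1/2}(\partial D)\to H^2(D)\hookrightarrow C(\bar D)$$

is linear and bounded, and the Dirichlet problem for $L$ is $H^2$-regular as well [10].

The source $r$ is a log-concave random element of $L^2(D)$. This covers the finite sums $\sum_k\beta_k\xi_k$ with log-concave $\xi$ used in [8], as well as untruncated Gaussian fields. Given a nonempty compact set $C\subseteq\bar D$ and $\bar y\in C(\bar D)$, we consider

$$\phi(p)=\inf\big\{f(u)\ \big|\ u\in H^{1/2}(\partial D),\ \ \mathbb P\big(Y(r,u)\le\bar y\text{ on }C\big)\ge p\big\}. \tag{14}$$

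Unlike [8], we impose no bounded set of admissible controls. Problem (14) is of the form (11) with

$$Su:=-Y(0,u)|_C,\qquad Z:=(Y(r,0)-\bar y)|_C .$$

The constant control $u=-\gamma$ gives $Su\equiv1$.

### 4.2 Density of the Thresholds

We call $C$ *thin* if $C\subseteq\partial D$, or if $C$ has Lebesgue measure zero and $\mathbb R^d\setminus C$ is connected. Finite sets are thin. The next statement follows from the usual duality argument for Runge approximation.

**Proposition 3** *If $C$ is thin, then $S$ has dense range.*

*Proof* First let $C\subseteq\partial D$ and $w\in C^\infty(\mathbb R^d)$. Let $y\in H^2(D)$ solve $Ly=0$ with $y=-w$ on $\partial D$. Then $u:=\kappa\partial_ny+\gamma y$ belongs to $H^{1/2}(\partial D)$ and $Su=w|_C$. Such restrictions are dense in $\mathcal C$.

In the second case, let $\sigma$ be a signed measure on $C$ that annihilates the range of $S$. Define $q\in L^2(D)$ by $\int_Dq\rho\,dx=\int_CY(\rho,0)\,d\sigma$ for $\rho\in L^2(D)$. Extend $q$ by zero, and extend $\kappa$ to a Lipschitz function $\kappa\ge\kappa_0$ on $\mathbb R^d$. Every $y\in C_c^\infty(\mathbb R^d)$ equals $Y(Ly,0)+Y(0,u)$ on $\bar D$ for some $u$. Hence

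$$\int_Cy\,d\sigma=\int_{\mathbb R^d}q\,Ly\,dx. \tag{15}$$

On $\mathbb R^d\setminus C$, this means $\Delta(\kappa q)=\nabla\cdot(q\nabla\kappa)\in H^{-1}_{\rm loc}$. So $q\in H^1_{\rm loc}$ there, and then $q\in H^2_{\rm loc}$ with $\Delta q=-\nabla\log\kappa\cdot\nabla q$. A solution of $|\Delta q|\le\text{const}\,|\nabla q|$ on a connected open set vanishes identically if it vanishes on a nonempty open subset [13, Section 17.2]. Since $q=0$ outside $\bar D$, we get $q=0$ on $\mathbb R^d\setminus C$, hence almost everywhere. Now (15) gives $\sigma=0$. □

### 4.3 Dependence on the Safety Level

**Theorem 5** *In (14), let $r$ be log-concave and $C$ thin.*

1. *If $f$ is continuous and affine and $\phi$ is finite at one level, then $\phi\in\mathcal Q$, and (13) holds for $1-1/e<p<1$ and $\alpha<1-p$. This applies in particular to $C=\partial D$ and $f(u)=-\mathbb E\int_DY(r,u)\,dx$.*
2. *If $f(u)=\mathbb E\|Y(r,u)-y_d\|_{L^2(D)}^2+\beta\|u\|^2_{H^{1/2}(\partial D)}$ with $y_d\in L^2(D)$ and $\beta>0$, then $\phi\in C^1(0,1)$.*

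*Proof* For 1., an additive constant in $f$ plays no role, so let $f$ be linear. By (12) and Proposition 3, $\mathcal M(f)$ has exactly one element, and Theorems 2 and 3 apply. In the particular case, the linear part of the cost is $-\int_DY(0,u)\,dx$. By the maximum principle, it is nonnegative whenever $Su\ge0$ on $\partial D$. So it has a representing measure by Lemma 3.

For 2., the feasible set is nonempty and convex at every level, and it is closed by Fatou's lemma. The cost is convex, smooth and coercive on a Hilbert space, so a solution exists. By Theorem 4, $\phi$ is a differentiable convex function of $\log p$, and hence continuously differentiable. □

The particular case in 1. maximizes the expected mean temperature subject to a probabilistic bound on the surface temperature. If the bound is imposed on the whole body, the conclusion fails.

*Example 2* Keep the cost $-\mathbb E\int_DY(r,u)\,dx$, but let $C=\bar D$ and $\bar y=0$. Its linear part is now represented both by Lebesgue measure on $D$ and by the measure $\pi_\partial$ on $\partial D$ obtained above.

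Let $b:=Y(1,0)$, which is nonnegative by the maximum principle. Let $\tilde b\in H^2(D)$ solve $L\tilde b=0$ with $\tilde b=b$ on $\partial D$. Then

$$\int_Db\,dx-\int b\,d\pi_\partial=\int_D(b-\tilde b)\,dx=\int_D\kappa|\nabla(b-\tilde b)|^2\,dx>0 .$$

The spatially constant source $r=\xi$ gives $Z=\xi b$. With the Gaussian variable $\xi$ from the proof of Theorem 2, $\phi$ has a convex kink at any prescribed level $p_0$.

## 5 Conclusions

With a linear cost and freely adjustable thresholds, the optimal value under a log-concave joint chance constraint behaves much like a scalar log-concave quantile. It is continuously differentiable, is concave up to a single level and convex beyond it, and is concave in the logarithm of the risk. These properties do not depend on the number of inequalities or on the dimension of the noise. For the linear control problems of Section 3, they hold for all log-concave fields exactly when the representing measure is unique.

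We have not determined which functions can occur below the inflection level $p^*$. Nor have we treated $r$-concave distributions, for which (7) suggests an analogous statement about a power of $I$.

## Appendix

**Lemma 1** *Let $X$ be a log-concave random vector in $\mathbb R^m$ and $\delta>0$. Then there is a distribution function $F$ satisfying the assumptions of Proposition 2 such that*

$$\mathbb P(X\le v-\delta\mathbf 1)-\delta\le F(v)\le\mathbb P(X\le v+\delta\mathbf 1)+\delta\qquad(v\in\mathbb R^m).$$

*Proof* Let $\mu$ be the law of $X$. Let $\tilde\mu$ be the probability measure proportional to $e^{-\eta|y|^2}1_{\{|y|\le R\}}\,\mu(dy)$. For large $R$ and small $\eta>0$, it differs from $\mu$ by at most $\delta/2$ on every Borel set. Choose $\sigma>0$ such that a standard Gaussian vector $G$ satisfies $\mathbb P(\sigma\max_j|G_j|>\delta)\le\delta/2$. Put

$$F(v):=\int\prod_j\Phi\Big(\frac{v_j-y_j}\sigma\Big)\,\tilde\mu(dy).$$

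This is the distribution function of the convolution of $\tilde\mu$ with the law of $\sigma G$, so the asserted bounds hold. It is smooth and takes values in $(0,1)$. Differentiation under the integral shows that $F_j>0$ and that $\partial_i\partial_jF>0$ for $i\ne j$. The integrand of $F_j$ is jointly log-concave in $(v,y)$, so $F_j$ is log-concave by Prékopa's theorem.

Finally, let $v$ range over an open ball $B$ and let $|y|\le R$. Since $(\log\Phi)''<0$, there is some $k\in(0,\eta]$ such that

$$\sum_j\log\Phi\Big(\frac{v_j-y_j}\sigma\Big)+k|v-y|^2$$

is concave on this set. The quadratic form $k|v-y|^2+\eta|y|^2-\frac k2|v|^2$ is nonnegative and hence convex. Subtracting it and applying Prékopa's theorem with the measure $\mu$ shows that $\log F(v)+\frac k2|v|^2$ is concave on $B$. So the Hessian of $\log F$ is negative definite. □

**Lemma 2** *Let $\phi_n\in\mathcal Q$ be nonconstant and let $\phi:(0,1)\to\mathbb R$ satisfy*

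$$\phi(p-\eta)\le\liminf_n\phi_n(p)\le\limsup_n\phi_n(p)\le\phi(p+\eta)$$

*whenever $0<\eta<\min\{p,1-p\}$. Then $\phi\in\mathcal Q$.*

*Proof* The sequence $\phi_n$ is pointwise bounded. By (2), $\phi_n(3/4)-\phi_n(1/2)\ge\phi_n'(1/2)/6$, so $\phi_n'(1/2)$ is bounded. Again by (2), the derivatives $\phi_n'$ are locally uniformly bounded and equicontinuous. Along a subsequence, $\phi_n\to\bar\phi$ in $C^1_{\rm loc}(0,1)$, and the levels $p_n^*$ converge to some $p^*\in[0,1]$.

The limit $\bar\phi$ satisfies (2). So $\bar\phi'$ either vanishes identically or is positive everywhere. In the second case, $1/\phi_n'\to1/\bar\phi'$ locally uniformly, and (Q1) and (Q2) pass to the limit. Thus $\bar\phi\in\mathcal Q$. The hypothesis gives $\bar\phi(p-\eta)\le\phi(p)\le\bar\phi(p+\eta)$ for all small $\eta$, whence $\phi=\bar\phi$. □

The last lemma is standard linear programming duality.

**Lemma 3** *In the setting of Section 3, let $f\in U^*$. If $Su\ge0$ implies $f(u)\ge0$, then $\mathcal M(f)\neq\emptyset$ and $\hat f(w)=\max_{\pi\in\mathcal M(f)}\int w\,d\pi$ for all $w\in\mathcal C$. Otherwise $\mathcal M(f)=\emptyset$ and $\hat f\equiv-\infty$.*

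*Proof* Since the range of $S$ contains a strictly positive function, for each $w$ there is some $u_w$ with $|w|\le Su_w$. If $Su\ge0$ and $f(u)<0$ for some $u$, then no representing measure exists, and the controls $u_w+tu$ with $t\to\infty$ show that $\hat f(w)=-\infty$.

If there is no such $u$, then $|\hat f(w)|\le f(u_w)$, and $\hat f$ is sublinear. By the Hahn–Banach theorem, $\hat f$ is the pointwise maximum of the linear functionals $\ell\le\hat f$. Such an $\ell$ satisfies $\ell(w)\le\hat f(w)\le0$ for $w\le0$, so it is a nonnegative measure. It represents $f$ because $\ell(\pm Su)\le f(\pm u)$. Conversely, every representing measure is dominated by $\hat f$. □

## References

1. Blanchet, J., Jorritsma, J., Zwart, B.: Optimization under rare events: scaling laws for linear chance-constrained programs. arXiv:2407.11825 (2024)
2. Bobkov, S.: Extremal properties of half-spaces for log-concave distributions. Ann. Probab. **24**, 35–48 (1996)
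3. Borell, C.: Convex measures on locally convex spaces. Ark. Mat. **12**, 239–252 (1974)
4. Dentcheva, D., Prékopa, A., Ruszczyński, A.: Concavity and efficient points of discrete distributions in probabilistic programming. Math. Program. **89**, 55–77 (2000)
5. Deo, A., Murthy, K.: The scaling behaviors in achieving high reliability via chance-constrained optimization. arXiv:2504.07728 (2025)
6. Dümbgen, L., Kolesnyk, P., Wilke, R.A.: Bi-log-concave distribution functions. J. Statist. Plann. Inference **184**, 1–17 (2017). This paper studies the laws whose quantile functions satisfy (2).
7. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
8. Farshbaf-Shaker, M.H., Henrion, R., Hömberg, D.: Properties of chance constraints in infinite dimensions with an application to PDE constrained optimization. Set-Valued Var. Anal. **26**, 821–841 (2018)
9. Geiersbach, C., Henrion, R.: Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form. arXiv:2306.03965 (2023)
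10. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)
11. Henrion, R., Römisch, W.: Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints. Math. Program. **100**, 589–611 (2004)
12. Henrion, R., Stadler, G., Wechsung, F.: Optimal control under uncertainty with joint chance state constraints: almost-everywhere bounds, variance reduction, and application to (bi-)linear elliptic PDEs. arXiv:2412.05125 (2024)
13. Hörmander, L.: The Analysis of Linear Partial Differential Operators III. Springer, Berlin (1985)
14. Huang, Y., Xi, D., Zhao, Y.: The Minkowski problem in Gaussian probability space. Adv. Math. **385**, 107769 (2021)
15. Kannan, R., Luedtke, J.: A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. arXiv:1812.07066 (2018)
16. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
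17. Milman, E.: On the role of convexity in isoperimetry, spectral gap and concentration. Invent. Math. **177**, 1–43 (2009)
18. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
19. Römisch, W., Schultz, R.: Stability analysis for stochastic programs. Ann. Oper. Res. **30**, 241–266 (1991)
20. Shenfeld, Y., van Handel, R.: Mixed volumes and the Bochner method. Proc. Amer. Math. Soc. **147**, 5385–5402 (2019)
21. Wang, K., Stadler, G.: Infinite-dimensional spherical-radial decomposition for probabilistic functions, with application to constrained optimal control and Gaussian process regression. arXiv:2603.19907 (2026)
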